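# ClockMuon: Every Layer Converges at Its Own Optimal Rate in Stochastic Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-adaptive Muon methods interpolate between stochastic and deterministic rates, but their guarantees involve one noise level for the whole model. We ask whether each of $K$ interacting layers can instead converge at the rate set by its own constants. We prove that it can. With $\tilde O(T)$ oracle calls, our method returns one point at which every layer $i$ has gradient norm
$$O\Big(\sqrt{L_i\Delta/T}+\sigma_i/\sqrt T+\min\big\{(L_i\Delta\sigma_i^2/T)^{1/4},\,(H_i\Delta\sigma_i/T)^{1/3}\big\}\Big).$$
Here $\Delta$ is the initial gap, $\sigma_i$ bounds the noise of layer $i$ uniformly over the parameters, and $L_i,H_i$ are the smoothness constants of the objective and the noise in that layer alone. The dependence on $K$ is polylogarithmic, and each rate is optimal even for a model with no other layer. The result extends to the spectral norm with optimal dimension factor. For bounded noise and after a polynomial burn-in, a closed-loop version attains it without knowing any of the $3K$ constants.

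The proof relies on the noise being a gradient field. If this property is dropped, or if $\sigma_i$ bounds only a pointwise variance, the conclusion is false, and we determine the resulting trade-off up to logarithms. In that model, giving a quiet layer the rate $T^{-1/2}$ slows a noisy layer from $T^{-1/3}$ to $T^{-1/4}$.

## 1. Introduction

Consider the layered nonconvex problem
$$\min_{x=(X_1,\dots,X_K)} f(x):=\mathbb E_\xi[f(x;\xi)],$$
where each $X_i$ is a matrix. Given tolerances $\epsilon_1,\dots,\epsilon_K$, the goal is one point $x$ with
$$\|\nabla_i f(x)\|_*\le\epsilon_i\qquad\text{for every layer } i.\tag{1}$$

For one layer, the optimal rates are known. They are $T^{-1/4}$ when only $f$ is smooth (average smoothness), $T^{-1/3}$ when every sample is smooth (individual smoothness), and $T^{-1/2}$ without noise. OptMuon [1] combines orthogonalized momentum with closed-loop step magnitudes, so that both stochastic rates improve to $\tilde O(T^{-1/2})$ as the noise vanishes. That paper treats a single matrix and leaves blockwise objectives open.

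Muon [2] is applied layer by layer, and measured noise levels differ substantially across layers [3]. A bound on an aggregate gradient norm recovers the deterministic rate only when all layers are quiet. Our question is whether noise adaptivity can hold in each layer separately.

There is a reason to doubt it. Driving a quiet layer to a small tolerance $\epsilon_1$ can require a path of length $\Delta/\epsilon_1$. Along this path, the variance-reduced estimates of the other layers go stale. We show that under the assumptions of [1], no algorithm avoids this interference.

There is also a way around it. If the noise $\phi=f(\cdot;\xi)-f$ satisfies $\nabla_1\phi\equiv0$, then $\phi$ does not depend on $X_1$, and neither does $\nabla_2\phi$. We prove a quantitative form of this observation and build a schedule, ClockMuon, around it. Writing $C_i(\epsilon_i)$ for the optimal complexity of a one-layer problem with the constants of layer $i$ and gap $\Delta$, we obtain
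$$\text{complexity of (1)}=\tilde\Theta\big(\max_i C_i(\epsilon_i)\big).$$

**Contributions.**

- **Layerwise Optimal Rates.** All layers attain their one-layer minimax rates at the same point (Theorems 4 and 8). No smoothness across layers is assumed, and different layers may lie in different smoothness regimes.
- **Closed-Loop Adaptation.** The same rates hold without knowledge of any layer's smoothness, noise level or regime (Theorem 6). A grid search over these constants would be exponential in $K$.
- **A Sharp Interference Law.** For oracles that are not sample gradients, and for sample gradients with only pointwise variance bounds, the complexity can be polynomially larger. We determine it up to logarithms (Theorem 9).

**Organization.** Section 2 reviews earlier work and Section 3 fixes the model. The algorithms appear in Section 4 and their guarantees in Section 5. Section 6 concludes, and the appendix contains all proofs.

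## 2. Related Work

**Noise-Adaptive and Lipschitz-Free Methods.** SGD attains $T^{-1/4}$ [4], while SPIDER and STORM attain $T^{-1/3}$ [5, 6]. STORM+ [7] and OptMuon [1] adapt to an unknown noise level. Jiang et al. [8] also adapt to an unknown smoothness regime. Each of these results gives one rate for the full gradient.

**Layerwise Muon Theory.** Gluon [9], Drop-Muon [10] and LANTON [3] use layer-dependent constants to bound sums of layer gradient norms. LANTON is closest in purpose. It adapts to almost-sure layer noise bounds and obtains $\tilde O(T^{-1/2}+(\sum_i\sigma_i)^{1/2}T^{-1/4})$. Its smoothness condition bounds the change of $\nabla_if$ between any two points by the change of $X_i$ alone, which makes $f$ additively separable. We use the block smoothness condition of coordinate descent [11], which permits interaction.

**Lower Bounds.** The one-layer exponents are due to Carmon et al. [12] and Arjevani et al. [13]. Peng, Tang and Jia [14] treat individually smooth finite sums and discuss concurrent work of Jin on bounded noise. Zhang and Lin [15] study the dimension factor for the spectral norm. Our hard instance borrows smooth gates from [13], and the gradual disclosure of a dense hidden vector from [14]. Its new feature is that the gates and the hidden vectors occupy different layers with different tolerances.

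**Techniques.** Estimators with nested reference points appear in SNVRG [16] and, on a binary tree, in [17]. We index such a tree by accumulated descent and share it among layers. Our cross-layer estimates adapt Landau's inequality and the classical dyadic argument for separately smooth functions (see [18]).

**Comparison with Representative Methods.** Table 1 considers two individually smooth layers with $\sigma_1=T^{-1/2}$ and $\sigma_2=1$.

| Guarantee | Quiet layer | Noisy layer |
|---|---|---|
| LANTON [3] | $T^{-1/4}$ | $T^{-1/4}$ |
| OptMuon-I [1]; Jiang et al. [8] | $T^{-1/3}$ | $T^{-1/3}$ |
| Optimal under pointwise variance, $\frac13\le\alpha\le\frac12$ (Theorem 9) | $T^{-\alpha}$ | $T^{-(1-\alpha)/2}$ |
| **Optimal under uniform noise (Theorems 4, 6, 8)** | $T^{-1/2}$ | $T^{-1/3}$ |

*Table 1: Per-layer rates implied by each result, without logarithms.*

## 3. Preliminaries

**Notation.** Write $\phi_\xi=f(\cdot;\xi)-f$. All sample functions and $f$ are $C^1$, and sample gradients are unbiased. One oracle call returns $f(x;\xi)$ and the full gradient $\nabla f(x;\xi)$. A sample may be reused at other points, at one call per point. A displacement is *in layer $i$* if its other blocks vanish. The letters $c,C$ denote universal positive constants.

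### 3.1 Orthogonalization Operator

Each layer carries a norm $\|\cdot\|$ whose dual satisfies
$$\|G\|_F\le\|G\|_*\le\sqrt r\,\|G\|_F.$$
The Euclidean case has $r=1$. For spectral norms, $r$ bounds the smaller side of every matrix.

Let $\operatorname{Orth}(M)$ maximize $\langle M,O\rangle$ over $\|O\|\le1$. For the spectral norm this is the polar factor. The updates may use any approximation $O$ with
$$\|O\|\le1,\qquad \langle M,O\rangle\ge\tfrac23\|M\|_*.\tag{2}$$

### 3.2 Standing Assumptions

**Assumption 1 (Gap).** $f(x_0)-\inf f\le\Delta$.

**Assumption 2 (Smoothness within a layer).** For all $x$, all $h$ in layer $i$, and almost every $\xi$,
$$\|\nabla_if(x+h)-\nabla_if(x)\|_*\le L_i\|h\|,\qquad
\|\nabla_i\phi_\xi(x+h)-\nabla_i\phi_\xi(x)\|_*\le H_i\|h\|,$$
where $H_i\in(0,\infty]$.

**Assumption 3 (Uniform layer noise).** $\mathbb E\sup_x\|\nabla_i\phi_\xi(x)\|_*^2\le\sigma_i^2$.

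**Remark.** Average smoothness is the case $H_i=\infty$, and individual $L_i$-smoothness gives $H_i\le2L_i$. Assumption 3 holds for bounded noise and allows unbounded gradients. It is stronger than a variance bound because the supremum is inside the expectation. Theorem 9 shows that this difference matters.

Define
$$C_i(\epsilon)=\max\Big\{\frac{L_i\Delta}{\epsilon^2},\ \frac{r\sigma_i^2}{\epsilon^2},\ r\min\Big\{\frac{L_i\Delta\sigma_i^2}{\epsilon^4},\frac{H_i\Delta\sigma_i}{\epsilon^3}\Big\}\Big\}.$$
The smallest $\epsilon$ with $C_i(\epsilon)\le T$ is
$$\varepsilon_i(T)=\max\Big\{\sqrt{\frac{L_i\Delta}T},\ \sqrt{\frac{r\sigma_i^2}T},\ \min\Big\{\Big(\frac{rL_i\Delta\sigma_i^2}T\Big)^{1/4},\Big(\frac{rH_i\Delta\sigma_i}T\Big)^{1/3}\Big\}\Big\}.$$

## 4. The ClockMuon Algorithms

Fix $T\ge1$ and $\delta\in(0,1)$. With a sufficiently large universal $C_0$, put
$$\lambda=\Delta/T,\qquad \Lambda=C_0\log(2KT/\delta),\qquad J=\lceil\log_2 8T\rceil,$$
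$$k=\lceil\log_24KT\rceil,\qquad V=7+2k,\qquad b=\lceil8\Lambda\rceil(96J)^2V=O(\Lambda^4).$$

The method uses *working constants* $\hat L_i,\hat H_i,\hat\sigma_i$. In the tuned version they equal $L_i,\sqrt rH_i,\sqrt r\sigma_i$. In the closed-loop version they are guesses. Define
$$\mu_i=\frac{\epsilon_i^2}{\hat L_i\lambda},\qquad \nu_i=\frac{\hat\sigma_i}{\epsilon_i},\qquad \eta_i=\frac{\epsilon_i}{4\hat L_i},\qquad\text{so that}\qquad \epsilon_i\eta_i=\frac{\lambda\mu_i}4.$$
The tolerances are *admissible* if, for every $i$,
$$1\le\mu_i\le2T,\qquad \nu_i^2\le T,\qquad \big(\nu_i^2\le\mu_i\ \text{ or }\ \hat H_i\lambda\nu_i\le\epsilon_i^2\big).\tag{3}$$
For the tuned version, this says exactly that $C_i(\epsilon_i)\le T$ and $\epsilon_i^2\le2L_i\Delta$.

**The Descent Clock.** Let $m_i$ and $n_i$ be the smallest powers of two that are at least $\mu_i$ and $\max\{\mu_i,\nu_i^2\}$, respectively. A move of layer $i$ advances an integer clock by $m_i$. It will lower $f$ by order $\lambda m_i$, so the clock measures descent. Layer $i$ is examined only at multiples of $m_i$.

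**The Shared Estimator.** Suppose $m_i$ divides the current time $t$. Put $t_0=n_i\lfloor t/n_i\rfloor$, write $t-t_0=w_1+\dots+w_p$ as a sum of strictly decreasing powers of two, and let $t_l=t_{l-1}+w_l$. Then
$$\nabla f(x_t;\xi)=\nabla f(x_{t_0};\xi)+\sum_{l=1}^p\big[\nabla f(x_{t_l};\xi)-\nabla f(x_{t_{l-1}};\xi)\big].$$
We call these at most $J$ terms *pieces*. The first is an anchor of weight $n_i$, and the others are differences of weights $w_l$. A piece of weight $w$ *serves* layer $i$ if it is an anchor with $w=n_i$ or a difference with $m_i\le w<n_i$.

When a piece is first needed, draw $bw$ fresh samples. Estimate its mean in every layer it serves, by median of means with $\lceil8\Lambda\rceil$ groups (Appendix A), and store the results. The estimate $M_i$ of $\nabla_if(x_t)$ is the sum of the stored layer-$i$ estimates of its pieces.

> **Algorithm 1 (ClockMuon).** Start at $t=0$ with all layers unmarked, and repeat:
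>
> **S1.** For each unmarked $i$ with $m_i\mid t$, compute $M_i$. Mark $i$ if $\|M_i\|_*\le\frac34\epsilon_i$.
>
> **S2.** If all layers are marked, return $x_t$.
>
> **S3.** If a layer examined in S1 is still unmarked, choose one such $i$ and an $O$ in layer $i$ satisfying (2) for $M_i$. Set $x_{t+m_i}=x_t-\eta_iO$, advance $t$ by $m_i$, and erase all marks. Otherwise set $x_{t+1}=x_t$ and advance $t$ by one.

**Lemma 1 (Clock Properties).** (Proof in Appendix A.)

(a) If the clock visits $t$, it visits $w\lfloor t/w\rfloor$ for every power of two $w$. Hence all pieces are well defined.

(b) If $d=(d_1,\dots,d_K)$ is the displacement between visited times $w$ apart, then $\sum_j\epsilon_j\|d_j\|\le\lambda w/4$, and $d_j=0$ whenever $m_j>w$.

(c) The current time is at most twice the total duration of the moves made, plus $\max_im_i$.

(d) Up to time $\tau$, there are $O(\tau+J)$ pieces, of total weight $O(J(\tau+\max_in_i))$.

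**The Closed-Loop Version.** Given a floor $\ell>0$, initialize $\hat L_i=\hat H_i=\ell$ and $\hat\sigma_i=\sqrt{\ell\lambda}$. Use the tolerances
$$\epsilon_i=\max\big\{(\hat L_i\lambda)^{1/2},\ \min\{(\hat L_i\lambda\hat\sigma_i^2)^{1/4},(\hat H_i\lambda\hat\sigma_i)^{1/3}\}\big\}.\tag{4}$$
A proposed move $h$ in layer $i$ now creates a scalar *remainder piece*
$$\big[f(x_t+h;\xi)-f(x_t;\xi)-\langle\nabla_if(x_t;\xi),h\rangle\big]/\eta_i,$$
which has weight $m_i$ and serves layer $i$.

For any piece, let $D_i[\psi]$ be its layer-$i$ expression evaluated on a function $\psi$, and put $D_i(\xi)=D_i[f(\cdot;\xi)]$. Norms of scalars are absolute values. Algorithm 1 is modified as follows.

> **C1.** Each piece draws a reference sample $\xi_0$, followed by its $bw$ samples one at a time. A sample $\xi$ is an *outlier* if $\sqrt r\|D_i(\xi)-D_i(\xi_0)\|_*>2\epsilon_i\sqrt{Vw}$ for some served layer $i$. If there is no outlier, use the plain average.
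>
> **C2.** At the first outlier, double the guess identified by Lemma 5 below.
>
> **C3.** Make a proposed move only if its estimated remainder is at most $\epsilon_i/4$. Otherwise *audit* that piece by testing $\lceil T/K\rceil$ further samples. If none is an outlier, double $\hat L_i$.
>
> **C4.** Before returning, audit every piece used for the current marks.

Each doubling starts a new *phase*. The current point is kept, the tolerances are recomputed, and the clock, marks and pieces are reset.

## 5. Convergence Guarantees

### 5.1 Analysis for Known Constants

For a function $\phi$ and a displacement $h$ in layer $j$, consider the inequalities
$$|\phi(z+h)-\phi(z)|\le s_j\|h\|,\qquad \|\nabla_j\phi(z)\|_*\le s_j,\tag{E1}$$
$$|\phi(z+h)-\phi(z)-\langle\nabla_j\phi(z),h\rangle|\le\tfrac12\hat H_j\|h\|^2.\tag{E2}$$
Each concerns a single layer. Together they control the interaction between layers.

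**Lemma 2 (Cross-Layer Estimates).** (Proof in Appendix B.) Suppose (E1) holds in all layers and (E2) holds in layer $i$. Let $v=\nabla_i\phi(z+d)-\nabla_i\phi(z)$.

(a) $\|v\|_*^2\le8\hat H_i\sum_js_j\|d_j\|$.

(b) If $d$ is in a layer $j\ne i$ where (E2) also holds, then
$$\|v\|_*\le(1+\tfrac32k)(\hat H_i\hat H_j)^{1/2}\|d\|+2^{1-k}s_i.$$

The next lemma is the main step. The variance of a piece in layer $i$ is controlled by that layer's own tolerance, however the other layers have moved.

**Lemma 3 (Piece Variance).** (Proof in Appendix B.) Assume (3). Let $\phi$ be a random function satisfying (E1) with random constants such that $\mathbb Es_j^2\le\hat\sigma_j^2$. Suppose it satisfies (E2) in every layer with $\nu_j^2>\mu_j$. Then every fixed piece of weight $w$ that serves layer $i$ obeys
$$\mathbb E\|D_i[\phi]\|_*^2\le Vw\epsilon_i^2.$$

**Theorem 4 (Layerwise Rates).** (Proof in Appendix B.) Let Assumptions 1–3 hold and $T\ge\max_iC_i(\epsilon_i)$. Freeze every layer with $\epsilon_i^2>2L_i\Delta$ and run tuned ClockMuon on the others. With probability at least $1-\delta$, it stops after
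$$O\big(T\log^5(2KT/\delta)\big)$$
calls, at a point satisfying (1) in all $K$ layers. In particular, one may take $\epsilon_i=\varepsilon_i(T)$ for all $i$ at once.

### 5.2 Analysis for the Closed-Loop Method

An outlier in one layer may be caused by a poor guess in another layer, even one that looks noiseless along the trajectory. The proof of Lemma 3 can be checked numerically, one inequality at a time, and this locates a poor guess.

**Lemma 5 (Identifying a Guess).** (Proof in Appendix C.) Assume (3), Assumption 2, and $\sup_x\|\nabla_j\phi_\xi(x)\|_*\le\sigma_j$ almost surely for all $j$. Given an outlier, $O(Kk)$ calls identify a layer $j$ and certify one of the following:

- $\hat\sigma_j<\sqrt r\sigma_j$;
- $\hat H_j<\sqrt rH_j$ and $\nu_j^2>\mu_j$.

**Theorem 6 (Closed-Loop Rates).** (Proof in Appendix C.) Let Assumptions 1 and 2 hold with $L_i,H_i\ge\ell$, and let $\sup_x\|\nabla_i\phi_\xi(x)\|_*\le\sigma_i$ almost surely. Put
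$$\kappa=\max_i\max\{L_i/\ell,\ r\sigma_i^2/(\ell\Delta)\}.$$
If $T\ge C\kappa^2K^3\Lambda^4$, then with probability at least $1-\delta$, closed-loop ClockMuon stops after $O(T\Lambda^5)$ calls at a point with
$$\|\nabla_if(x)\|_*\le2\varepsilon_i(T)\qquad\text{for every } i.$$

**Remark.** The method receives $T,\Delta,\delta,\ell$ and the layer norms, but none of the $L_i,H_i,\sigma_i$. Any floor is allowed, since the constants in Assumption 2 can be enlarged to $\ell$. A noiseless layer gets the rate $2\sqrt{L_i\Delta/T}$, with no dimension factor, while the other layers remain noisy.

### 5.3 Lower Bounds and the Interference Law

Complexity below means the number of calls a randomized algorithm needs to succeed with probability $1/2$ on every instance. Dimensions are unrestricted, apart from the bound $r$.

**Lemma 7 (Hard Instance).** (Proof in Appendix D.) Let $0<\epsilon_1\le\epsilon_2$, $\sigma\ge0$ and $\tau>0$. Suppose $E:=\epsilon_2^2/L+\epsilon_1\sigma/H\le c\Delta$. For every algorithm making at most $c(1+\sigma^2/\epsilon_2^2)\Delta/E$ calls, there is a Euclidean two-layer instance with these properties.

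(a) The gap is at most $\Delta$. Jointly in both layers, $f$ is $L$-smooth and every $\phi_\xi$ is $H$-smooth. Also $\|\nabla\phi_\xi\|\le\sigma$ and $\|\nabla f\|\le C\sqrt{L\Delta}$ everywhere.

(b) $\mathbb E\|\nabla_1\phi_\xi(x)\|^2\le\tau^2$ for every $x$.

(c) With probability at least $3/4$, the output has $\|\nabla_1f\|>2\epsilon_1$ or $\|\nabla_2f\|>2\epsilon_2$. This holds even if every call also returns the exact $\nabla_1f(x)$.

The lemma first gives the one-layer lower bounds for our exact problem class.

**Theorem 8 (Optimality).** (Proof in Appendix D.) Suppose $\epsilon_i^2/L_i+\epsilon_i\sigma_i/H_i\le c\Delta$. In the Euclidean case, attaining $\|\nabla_if\|_*\le\epsilon_i$ in layer $i$ alone requires $\Omega(C_i(\epsilon_i))$ calls, even with almost surely bounded noise. The same holds for the spectral norm if $\sigma_i=0$ or $\sigma_i\ge C\epsilon_i$. When these conditions hold for all layers, the complexity of (1) is $\tilde\Theta(\max_iC_i(\epsilon_i))$.

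Now consider the *standard model* of variance reduction. Norms are Euclidean, $f$ is jointly $L$-smooth with gap $\Delta$, and an unbiased oracle $G$ satisfies
$$\mathbb E\|G_i(x;\xi)-\nabla_if(x)\|^2\le\sigma_i^2,\qquad \mathbb E\|G(x;\xi)-G(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Theorem 9 (Interference).** (Proof in Appendix D.) Let $\epsilon_{\min}=\min_i\epsilon_i$, and suppose $\epsilon_i^2+\epsilon_i\sigma_i\le cL\Delta$ for all $i$. In the standard model, the complexity of (1) is
$$\tilde\Theta\Big(L\Delta\max_i\Big[\frac1{\epsilon_i^2}+\min\Big\{\frac{\sigma_i^2}{\epsilon_i^4},\ \frac{\sigma_i}{\epsilon_i^2\,\epsilon_{\min}}\Big\}\Big]\Big).\tag{5}$$
The lower bound holds in each of two subclasses.

(i) Almost surely, $G(\cdot;\xi)$ is $L$-Lipschitz and $\sup_x\|G_i-\nabla_if\|\le\sigma_i$. The field $G$ need not be a gradient.

(ii) All $\sigma_i$ are positive and $G=\nabla f(\cdot;\xi)$. Every sample is $L$-smooth, with gradient bounded by $C\sqrt{L\Delta}+\max_i\sigma_i$.

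**Remark.** Take $L=\Delta=\sigma_2=1$ and $\sigma_1=T^{-1/2}$. The tolerances $(T^{-1/2},T^{-1/3})$ cost $\tilde\Theta(T)$ calls for individually smooth samples under Assumption 3. They cost $\tilde\Theta(T^{7/6})$ in either subclass.

Subclass (i) therefore separates sample gradients from general oracles with the same noise and Lipschitz bounds. In the one-tolerance setting of [13], the two have the same complexity. Subclass (ii) satisfies the assumptions of OptMuon-I [1]. Under those assumptions, no dimension-free blockwise extension can give each layer its own noise-adaptive rate.

## 6. Conclusion

Up to logarithms, making all layers stationary costs no more than the hardest one-layer problem with the same gap. For bounded noise, feedback can discover the layer constants. Both results use the gradient structure of the noise together with uniform noise bounds. Without either property, the smallest tolerance enters the variance-reduction cost of every layer, as in (5).

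**Limitations and Future Work.** We have not optimized the logarithms or the burn-in of Theorem 6. The closed-loop method needs a gap bound and sample loss values. ClockMuon moves one layer at a time and stores several reference points. Whether a method with one momentum buffer per layer can attain the same rates remains open.

# Appendix

## A. Supporting Facts and Proofs for Section 4

We use two standard facts about independent copies of a Euclidean random vector $Z$.

**Median of means [19].** Suppose $\mathbb E\|Z-\mathbb EZ\|_F^2\le v$, and form $\lceil8\Lambda\rceil$ group means of $n$ copies each. Select the group mean that is the center of the smallest ball containing more than half of them. Its error is at most $6\sqrt{v/n}$ with probability at least $1-e^{-\Lambda}$. Indeed, by the Chebyshev and Hoeffding inequalities, more than half of the means lie within $2\sqrt{v/n}$ of $\mathbb EZ$ with that probability. The selected ball then has radius at most $4\sqrt{v/n}$ and contains one of them.

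**Bounded vectors.** If $\|Z\|_F\le\rho$, the average of $n$ copies has error at most $\rho(1+\sqrt{2\Lambda})/\sqrt n$ with probability at least $1-e^{-\Lambda}$. This follows from McDiarmid's inequality.

### Proof of Lemma 1

(a) Suppose $t'=w\lfloor t/w\rfloor$ is not visited. Then it is interior to a move interval $[s,s+m)$ with $m\mid s$. Since $m\nmid t'$, we have $w<m$. Thus $t\in[t',t'+w)\subset(s,s+m)$, so $t$ is not visited either.

(b) A move of layer $j$ lasts $m_j$ and has length at most $\eta_j$. Moreover $\epsilon_j\eta_j\le\lambda m_j/4$. Sum over the moves between the two times.

(c) After the start or a move, the next multiple of $m_j$ is fewer than $m_j$ ticks away. If no move has intervened by then, layer $j$ is marked or some layer moves. So the idle stretch before a move of layer $j$ is shorter than $m_j$, and the final idle stretch is shorter than $\max_im_i$.

(d) There are at most $J$ weights, each at most $\max_in_i$. At most $2(\tau/w+1)$ pieces have weight $w$. ∎

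## B. Proofs for Section 5.1

### Proof of Lemma 2

Let $e=\operatorname{Orth}(v)$, viewed as a displacement in layer $i$.

**Part (a).** Put $\psi(h)=\phi(z+d+h)-\phi(z+h)$ and $S=\sum_js_j\|d_j\|$. Changing one layer at a time and using (E1) gives $|\psi(h)|\le S$. Two applications of (E2) give, for $\tau\ge0$,
$$\tau\|v\|_*\le\psi(\tau e)-\psi(0)+\hat H_i\tau^2\le2S+\hat H_i\tau^2.$$
Take $\tau=\|v\|_*/(2\hat H_i)$.

**Part (b).** Assume $d\ne0$, let $\tau=\hat H_j^{1/2}\|d\|$, and define
$$g(\alpha,\beta)=\phi\big(z+\alpha\hat H_i^{-1/2}e+\beta d/\tau\big),$$
$$Q(\alpha,\beta)=g(\alpha,\beta)-g(\alpha,0)-g(0,\beta)+g(0,0).$$
By (E2), a second difference of $g$ in either variable with step $u$ is at most $u^2$ in absolute value. Hence
$$|Q(2u,2u)-4Q(u,u)|\le|Q(2u,2u)-2Q(u,2u)|+2|Q(u,2u)-2Q(u,u)|\le6u^2.$$
So $q(u)=Q(u,u)/u^2$ changes by at most $3/2$ when $u$ doubles. At the two ends of this doubling chain, (E2) and (E1) give
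$$\frac{\|v\|_*}{\hat H_i^{1/2}\tau}\le1+q(\tau),\qquad |q(2^k\tau)|\le\frac{2^{1-k}s_i}{\hat H_i^{1/2}\tau}.$$
Combine these bounds and multiply by $\hat H_i^{1/2}\tau$. ∎

### Proof of Lemma 3

**Anchors.** By (E1), the second moment is at most $\nu_i^2\epsilon_i^2\le n_i\epsilon_i^2$.

**Remainders.** By (E1), $|D_i[\phi]|\le2s_i$. If $\nu_i^2\le\mu_i$, the second moment is at most $4m_i\epsilon_i^2$. Otherwise (E2) also gives $|D_i[\phi]|\le\hat H_i\eta_i/2$. Multiplying the two bounds and using (3),
$$\mathbb E|D_i[\phi]|^2\le\hat\sigma_i\hat H_i\eta_i=\hat H_i\lambda\nu_i\mu_i/4\le m_i\epsilon_i^2.$$

**Differences.** Since $w$ is a power of two with $m_i\le w<n_i$, we have $\mu_i\le w<\nu_i^2$. Thus (E2) holds in layer $i$, and (3) gives $\hat H_i\lambda\nu_i\le\epsilon_i^2$.

Let $d$ be the displacement of the piece. First apply its blocks with $\nu_j\le\nu_i$, and then the rest. Let $v'$ and $v''$ be the two resulting changes of $\nabla_i\phi$. Lemmas 2(a) and 1(b) give
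$$\mathbb E\|v'\|_*^2\le8\hat H_i\sum_{j:\,\nu_j\le\nu_i}\nu_j\epsilon_j\|d_j\|\le2\hat H_i\nu_i\lambda w\le2w\epsilon_i^2.$$

Now take $j$ with $\nu_j>\nu_i$ and $d_j\ne0$. Lemma 1(b) gives
$$\mu_j\le m_j\le w<\nu_i^2<\nu_j^2.$$
So (E2) holds in layer $j$ as well, and $\hat H_j\lambda\nu_j\le\epsilon_j^2$. Therefore $(\hat H_i\hat H_j)^{1/2}\le\epsilon_i\epsilon_j/(\lambda\nu_i)$. Apply Lemma 2(b) to these layers one at a time, and use Lemma 1(b):
$$\|v''\|_*\le(1+\tfrac32k)\frac{w\epsilon_i}{4\nu_i}+K2^{1-k}s_i.$$
Also $\|v''\|_*\le2s_i$ by (E1). Multiply the two bounds, and use $\nu_i^2\le T$ and $2^k\ge4KT$:
$$\mathbb E\|v''\|_*^2\le\tfrac12(1+\tfrac32k)w\epsilon_i^2+\epsilon_i^2.$$
Hence $\mathbb E\|v'+v''\|_*^2\le(7+\frac32k)w\epsilon_i^2$. ∎

### Proof of Theorem 4

**Estimation.** The unfrozen layers satisfy (3). Each piece is determined before its samples are drawn. Condition on the past and apply Lemma 3 to $\sqrt r\phi_\xi$. For every served layer,
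$$r\,\mathbb E\|D_i(\xi)-D_i[f]\|_F^2\le Vw\epsilon_i^2.\tag{6}$$
Each group has $(96J)^2Vw$ samples, so median of means has dual-norm error at most $\epsilon_i/(16J)$ with probability at least $1-e^{-\Lambda}$.

By Lemma 1(d), there are $O(T)$ pieces up to time $132T$. A union bound shows that, with probability at least $1-\delta$, all estimates up to that time satisfy $\|M_i-\nabla_if(x_t)\|_*\le\epsilon_i/16$. We work on this event.

**Descent.** At a move, (2) gives $\langle\nabla_if(x_t),O\rangle\ge7\epsilon_i/16$. The objective falls by at least
$$\tfrac7{16}\eta_i\epsilon_i-\tfrac12L_i\eta_i^2\ge\tfrac18\eta_i\epsilon_i\ge\lambda m_i/64.$$
The moves thus have total duration at most $64T$. Since $m_i<4T$, Lemma 1(c) shows that the method stops before time $132T$. By Lemma 1(d), it makes $O(bJT)=O(T\Lambda^5)$ calls.

**Output.** All final marks were placed at the returned point, so (1) holds in the unfrozen layers. Since $f$ never increases, a frozen layer satisfies
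$$\|\nabla_if(x)\|_*^2\le2L_i(f(x)-\inf f)\le2L_i\Delta<\epsilon_i^2.\qquad∎$$

## C. Proofs for Section 5.2

### Proof of Lemma 5

Put $\phi=\frac{\sqrt r}2(f(\cdot;\xi)-f(\cdot;\xi_0))=\frac{\sqrt r}2(\phi_\xi-\phi_{\xi_0})$. This function can be evaluated with two calls. It satisfies (E1) and (E2) with the true constants $\sqrt r\sigma_j$ and $\sqrt rH_j$. The outlier condition says that $\|D_i[\phi]\|_*^2>Vw\epsilon_i^2$.

Follow the proof of Lemma 3 for this fixed $\phi$, with $s_j=\hat\sigma_j$. It derives the opposite inequality from $O(Kk)$ instances of (E1) and (E2), and uses (E2) only where $\nu_j^2>\mu_j$. The points in these instances are determined by the piece, the working constants, and the $O(K)$ gradient differences to which Lemma 2 is applied.

Evaluate all the instances. At least one fails, and the working constant in that instance is smaller than the corresponding true constant. ∎

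### Proof of Theorem 6

**Good events.** For a piece $B$, let $\pi_B$ be the probability that a fresh sample is an outlier, conditional on the past and on $\xi_0$. We use two events.

- **(G1)** Every estimate from a batch without outliers has error at most $\epsilon_i/(16J)+4\sigma_i\pi_B$ in each served layer.
- **(G2)** In each phase, the sum of $\pi_B$ over all samples tested before the first outlier is at most $\Lambda$.

For (G1), put $Z=(D_i(\xi)-D_i(\xi_0))\mathbf 1\{\xi\text{ is not an outlier}\}$. Then $\|Z\|_F\le2\epsilon_i\sqrt{Vw/r}$. By Appendix A, its batch average $\bar Z$ has dual-norm error at most $\epsilon_i/(16J)$, except with probability $e^{-\Lambda}$. Without outliers, the estimate equals $D_i(\xi_0)+\bar Z$. For all three kinds of piece, $\|D_i(\xi)-D_i(\xi_0)\|_*\le4\sigma_i$, so truncation changes the mean by at most $4\sigma_i\pi_B$.

For (G2), the process $\mathbf 1\{\text{no outlier yet}\}\exp(\sum\pi_B)$, with the sum over tested samples, is a nonnegative supermartingale because $(1-\pi)e^\pi\le1$. By Ville's inequality, it exceeds $e^\Lambda$ with probability at most $e^{-\Lambda}$.

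With probability at least $1-\delta$, (G1) holds for the first $CT$ pieces and (G2) for the first $T$ phases. The counts below show that, on this event, the run exceeds neither limit.

**Audited decisions are correct.** Since $\epsilon_i\ge\sqrt{\ell\lambda}$, we have $\sigma_i/\epsilon_i\le\sqrt{\kappa T}$. By (G2), the pieces passing an audit in one phase satisfy
$$4\sigma_i\sum_B\pi_B\le4\epsilon_i\sqrt{\kappa T}\,K\Lambda/T\le\epsilon_i/16.$$
A returned point therefore has $\|\nabla_if\|_*\le(\frac34+\frac1{16}+\frac1{16})\epsilon_i$ for all $i$.

Similarly, when $\hat L_i$ is doubled, the true remainder exceeds $(\frac14-\frac18)\epsilon_i=\hat L_i\eta_i/2$. It is at most $L_i\eta_i/2$, so $\hat L_i<L_i$ before the doubling.

**Bounding the guesses.** We claim that in every phase
$$\hat L_i\le2L_i,\qquad \hat H_i\le2\sqrt rH_i,\qquad \hat\sigma_i\le\max\{\sqrt{\ell\lambda},2\sqrt r\sigma_i\}.\tag{7}$$
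This holds initially. When it holds, $\hat\sigma_i^2/(\ell\lambda)\le4\kappa T$, and (4) gives
$$1\le\mu_i\le(4\kappa T)^{1/2},\qquad \nu_i^2\le(4\kappa T)^{2/3},\qquad n_i\le n_*:=6(\kappa T)^{2/3}\le T.$$
The last condition of (3) is immediate from (4). So the phase is admissible, and Lemma 5 and the preceding paragraph show that the next doubling preserves (7). Substituting (7) in (4) gives $\epsilon_i\le2\varepsilon_i(T)$.

The guess $\hat H_j$ is doubled only when $\nu_j^2>\mu_j$. In that case (3) gives
$$\hat H_j\le\hat L_j\mu_j/\nu_j<\hat L_j\nu_j\le2\kappa\ell\sqrt T,$$
even if $H_j=\infty$. Every guess is thus doubled $O(\log T)$ times, and the number of phases is $P=O(K\Lambda)$. The assumed lower bound on $T$ yields
$$Pn_*\le T,\qquad P\Lambda\sqrt{\kappa T}\le T.\tag{8}$$

**Bounding the total time.** By (2), C3 and (G1), an accepted move changes $f$ by at most
$$\eta_i\epsilon_i\big(-\tfrac12+\tfrac1{16}+\tfrac14+\tfrac1{16}\big)+4\eta_i\sigma_i\sum_B\pi_B
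\le-\frac{\lambda m_i}{64}+\lambda m_i\sqrt{\kappa T}\sum_B\pi_B.$$
The sum is over the pieces used for this move.

The moves that use a given piece $B$ have total duration at most its weight $w_B$. For an anchor, they lie in $[t_0,t_0+w_B)$. For a difference ending at $t_l$, they lie in $[t_l,t_l+w_B)$. A remainder is used once.

By (G2), the completed pieces of a phase satisfy $\sum_Bw_B\pi_B\le\Lambda$. Summing over all moves and using (8),
$$\frac\lambda{64}\sum_{\text{moves}}m_i\le\Delta+\lambda P\Lambda\sqrt{\kappa T}\le2\Delta.$$
By Lemma 1(c), the total clock time over all phases is at most $256T+Pn_*\le257T$.

**Counting calls.** Lemma 1(d) and (8) give $O(T)$ pieces of total weight $O(JT)$. Remainders fit within these bounds, since each phase has one per move and at most one more. Their batches cost $O(T\Lambda^5)$ calls.

Each phase has at most one round of audits. The current marks were placed at no more than $J$ different times, one for each value of $m_i$, so a round involves $O(J^2)$ pieces. Audits cost $O(PJ^2\lceil T/K\rceil)=O(T\Lambda^3)$ calls. Finally, Lemma 5 costs $O(PKk)=O(T)$ calls in total. ∎

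## D. Proofs for Section 5.3

### Proof of Lemma 7

Notation is local to this construction, and all norms are Euclidean.

**Hidden vectors.** Let $d=nqp$. Split $\mathbb R^d$ into $q$ groups of $n$ cells, each cell of dimension $p$. Draw $u_1,\dots,u_N$ independently from $\mathcal N(0,0.9I/d)$. Call them *regular* if every cell of every $u_t$ has squared norm between $0.8/(nq)$ and $1/(nq)$. The probability of this tends to one as $p\to\infty$.

A sample $\xi$ picks one cell from each group, uniformly and independently. Let $u_t^\xi$ equal $nu_t$ on the picked cells and zero elsewhere. For regular vectors, direct calculation gives
$$\mathbb Eu_t^\xi=u_t,\qquad \|u_t^\xi-u_t\|^2\le n-1,\qquad \operatorname{Var}\langle u_t^\xi,z\rangle\le\|z\|^2/q.\tag{9}$$

**The function.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$, equals $0$ on $[\frac12,\infty)$, and has $-5\le\chi'<0$ in between. Let $\operatorname{hub}(y)$ equal $\|y\|^2/2$ for $\|y\|\le3$ and $3\|y\|-9/2$ otherwise.

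For $\rho\ge1$, put $\Pi_\rho(y)=\chi(\|y\|/(12\rho))\,y$. This map is the identity for $\|y\|\le3$, and its Jacobian has norm at most $5/2$.

For $a\in\mathbb R^N$ and $y=(y_1,\dots,y_N)\in(\mathbb R^d)^N$, define
$$W_t=\chi(\|y_t-u_t\|),\qquad \Gamma_t(a)=\chi(a_t)\,\chi\Big(\sum_{s<t}\chi(a_s-\tfrac14)^2\Big),$$
$$F(a,y;\xi)=\sum_{t=1}^N\Big\{\beta\big[\operatorname{hub}(a_t-W_t)-4W_t\big]+\operatorname{hub}(y_t)\Big\}-\sum_{t=1}^N\Gamma_t(a)\langle u_t^\xi,\Pi_\rho(y_t)\rangle.$$
Here $\beta\ge\beta_0$, where $\beta_0\ge4$ is a large universal constant. We call the two sums the *ungated* and *gated* parts, and write $F(a,y)$ for the mean over $\xi$.

The *active stage* at $a$ is the first $t$ with $a_t\le\frac12$, if there is one. Every other gate $\Gamma_s$ vanishes near $a$. The first two derivatives of each gate are bounded by a universal constant. Indeed, its inner sum $S$ satisfies $\|\nabla S\|\le10\sqrt S$ and $\|\nabla^2S\|\le C$, and only $S\le\frac12$ matters.

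For regular vectors, $F(0,0)=0$ and $F\ge-5\beta N$.

**Stationarity requires every hidden vector.** For regular vectors, we claim that
$$\|\nabla_yF\|\le\tfrac18\ \text{ and }\ \|\nabla_aF\|\le\tfrac\beta{16}\quad\Longrightarrow\quad\|y_t-u_t\|<\tfrac12\ \text{ for all } t.\tag{10}$$

The terms containing $W_t$ contribute $\theta_t(y_t-u_t)/\|y_t-u_t\|$ to $\nabla_{y_t}F$, read as zero at $y_t=u_t$. Here
$$\theta_t=\beta\big(4+\operatorname{hub}'(a_t-W_t)\big)\,|\chi'(\|y_t-u_t\|)|\ge\beta|\chi'(\|y_t-u_t\|)|.$$
If $\|y_t\|\ge3$, then $\theta_t=0$ and $\|\nabla_{y_t}F\|\ge3-\frac52$, which is excluded. Hence $\|y_t\|<3$ and
$$\nabla_{y_t}F=\theta_t\frac{y_t-u_t}{\|y_t-u_t\|}+y_t-\Gamma_tu_t.\tag{11}$$
It follows that $\theta_t\le5$. Since $|\chi'|$ is bounded away from zero where $\chi\in[\frac18,\frac78]$, a large $\beta_0$ forces $W_t\notin[\frac18,\frac78]$.

The gated part contributes at most $C$ to $\nabla_aF$. Thus $|\operatorname{hub}'(a_t-W_t)|\le\frac1{16}+C/\beta\le\frac18$, which means $|a_t-W_t|\le\frac18$.

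Suppose some $W_t<\frac18$, and take the first such $t$. Then $a_t<\frac14$ and $a_s>\frac34$ for all $s<t$, so $\Gamma_t=1$. Equation (11) gives $\|\nabla_{y_t}F\|\ge\|y_t-u_t\|>\frac14$, a contradiction. Hence every $W_t>\frac78$, which proves (10).

**Each hidden vector costs $n/4$ calls.** Fix the algorithm's randomness and its samples, and suppose it makes $Q$ calls. Call a stage *exposed* once it has been active in at least $n/4$ calls.

Consider a simulated oracle that replaces $W_t$ by zero for every stage not exposed before the call. For the active stage, we disclose the picked cells of $u_t$ and the scalar $\langle u_t,\Pi_\rho(y_t)\rangle$. On exposure we disclose all of $u_t$. These data determine the simulated sample value, the sample gradient, and the exact gradient in $a$.

The disclosures are adaptively chosen linear measurements. An unexposed stage has received at most $(n/4)(d/n+1)\le d/2$ of them. Given the history, the projection of $u_t$ on their orthogonal complement is still a centered isotropic Gaussian. A Euclidean ball has the largest Gaussian mass when it is centered. Hence, for the next query or the output,
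$$\Pr(\|y_t-u_t\|\le\tfrac12)\le\Pr(0.9\,Y\le d/4),$$
where $Y$ is chi-squared with $\lceil d/2\rceil$ degrees of freedom. The right side tends to zero as $p\to\infty$.

Take a union bound over the $N$ stages and the $Q+1$ points. Outside the exceptional event, each omitted $W_t$ vanishes near each query, so the true and simulated runs coincide. Therefore, with probability $1-o(1)$,
$$\text{the output has }\|y_t-u_t\|\le\tfrac12\text{ for at most }4Q/n\text{ stages.}\tag{12}$$
By averaging, for large $p$ some fixed regular choice of the $u_t$ makes (12) hold with probability at least $3/4$.

**Scaling.** For a large universal $C_1$, set
$$\gamma=16\epsilon_2,\qquad \beta^2=\beta_0^2+\frac{\epsilon_1\sigma L}{H\epsilon_2^2},\qquad R_0=\frac{C_1\beta\gamma}L,\qquad R=R_0+\frac{C_1\sigma}H,\qquad \rho=\frac R{R_0},$$
$$n=\max\Big\{1,\Big\lfloor\frac{\sigma^2}{C_1^2\gamma^2}\Big\rfloor\Big\},\qquad N=\Big\lfloor\frac\Delta{5\beta\gamma R_0}\Big\rfloor,\qquad f(X_1,X_2;\xi)=\gamma R_0\,F\Big(\frac{X_1}R,\frac{X_2}{R_0};\xi\Big).$$
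Then $\beta\gamma R_0\asymp E$, so $N\asymp\Delta/E$. Also $n\asymp1+\sigma^2/\epsilon_2^2$, and the gap at the origin is at most $\Delta$.

The ungated part is separable over stages. Its smoothness is at most $C\beta\gamma/R_0=CL/C_1$, and its gradient is at most $C\beta\gamma\sqrt N\le C\sqrt{L\Delta}$.

With arbitrary vectors $z_t$ in place of $u_t^\xi$, the gated part equals
$$-\gamma R\sum_t\Gamma_t(X_1/R)\langle z_t,\Pi_1(X_{2,t}/R)\rangle.$$
At most one term is nonzero near any point, and $\Pi_1$ and its first two derivatives are bounded. So the gradient and Hessian of this expression have norms at most
$$C\gamma\max_t\|z_t\|\qquad\text{and}\qquad C\gamma\max_t\|z_t\|/R.\tag{13}$$
Take $z_t=u_t$ and $z_t=u_t^\xi-u_t$, and use (9) with $C_1\gamma\sqrt{n-1}\le\sigma$. This proves (a) for large $C_1$. By (9), the variance in layer 1 is at most $C\gamma^2/q$, which proves (b) for large $q$.

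The hypothesis of (10) now reads $\|\nabla_2f\|\le2\epsilon_2$ and $\|\nabla_1f\|\le\beta\gamma R_0/(16R)$. The last threshold is at least $2\epsilon_1$, because $\epsilon_1\le\epsilon_2$ and the choice of $\beta$ give
$$\beta^2\gamma^2\ge32\epsilon_1\beta\gamma+32\epsilon_1\sigma L/H.$$
Thus (10) and (12) prove (c) whenever $Q<Nn/4$. ∎

### Proof of Theorem 8

Let the objective depend on layer $i$ only, and drop the index.

**Euclidean norm.** Apply Lemma 7 with $\epsilon_1=\epsilon_2=\epsilon$, and merge its two layers. This gives
$$\Omega\big(\min\{L\Delta\sigma^2/\epsilon^4,\ H\Delta\sigma/\epsilon^3\}\big),$$
which dominates $\sigma^2/\epsilon^2$ in the stated range. The instance with $\sigma=0$ gives $\Omega(L\Delta/\epsilon^2)$. Placed in a single row, that instance also applies to the spectral norm.

**Spectral norm.** Assume $\sigma\ge C_1\gamma$, and take $r$ independent copies of the merged instance. Place the variables of copy $l$ in row $l$ of an $r$-row matrix, using disjoint columns. The Euclidean norm of each copy's variables is at most the spectral norm. The nuclear norm of a gradient is the sum of its row norms.

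A sample consists of $\xi$ and a uniform index $l$. Its loss is the average of all $r$ ungated parts, plus the gated part of copy $l$. The mean objective is the average of the copies, so it has gap at most $\Delta$ and smoothness at most $L$. By (13), the noise has gradient at most $C\gamma(\sqrt n+1)\le\sigma$ and smoothness at most $C\gamma(\sqrt n+1)/R\le H$.

If the nuclear gradient norm is at most $\epsilon$, then at least half of the copies have gradient norm at most $2\epsilon$. By (10), the output is then close to at least $rN/2$ hidden vectors. Each call has at most one active stage among all $rN$, so the proof of (12) applies unchanged. Hence $Q\ge rNn/8$, which supplies the factor $r$. ∎

### Proof of Theorem 9

**Upper bound.** Let $T$ be the expression inside $\tilde\Theta$ in (5). Run Algorithm 1 with $G$ in place of the sample gradient, $\hat L_i=L$ and $\hat\sigma_i=\sigma_i$. In the stated range, $1\le\mu_i\le2T$ and $\nu_i^2\le T$. The proof of Theorem 4 applies once we verify (6).

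For anchors, (6) is immediate. A difference serves layer $i$ only if $\nu_i^2>\mu_i$, that is, $T<L\Delta\sigma_i^2/\epsilon_i^4$. The choice of $T$ then forces $L\lambda\sigma_i\le\epsilon_i^2\epsilon_{\min}$. By Lemma 1(b), the displacement satisfies $\|d\|\le\lambda w/(4\epsilon_{\min})$. The variance of the difference is therefore at most
$$\min\{4\sigma_i^2,\ L^2\|d\|^2\}\le2\sigma_iL\|d\|\le w\epsilon_i^2/2.$$

**Lower bound.** Use Lemma 7 with both smoothness parameters equal to $L/2$. Fix $i$, and let $j$ be a layer with tolerance $\epsilon_{\min}$. The merged one-layer instances belong to both subclasses. They give the term $L\Delta/\epsilon_i^2$, and also the noise term when $i=j$.

If $i\ne j$, place the first layer of Lemma 7 in layer $j$ and the second in layer $i$, with $\sigma=\sigma_i$. The number of calls needed is
$$\Omega\Big(\frac{L\Delta\sigma_i^2}{\epsilon_i^2(\epsilon_i^2+\epsilon_{\min}\sigma_i)}\Big),$$
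which has the order of the noise term in (5).

For subclass (ii), use the sample gradients with $\tau=\sigma_j$. For subclass (i), return the exact gradient in layer $j$ and the sample gradient in layer $i$. This oracle is $L$-Lipschitz and obeys the almost-sure noise bounds, and Lemma 7(c) covers it. ∎
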